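# Single machine scheduling with job-dependent machine deterioration and an unknown initial maintenance level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single machine whose maintenance level drops by a job-dependent amount with each job and is restored by partial maintenance activities. The objective is the total completion time. Earlier work takes the initial maintenance level as part of the input. We ask how much of this information is needed: how many job orders must be prepared so that, whatever the level is, one of them is within a factor $1+\varepsilon$ of optimal? We prove that the worst-case answer is $(2+o(1))/\varepsilon$ as $\varepsilon\to0$, regardless of the number of jobs and the size of the data. The lower bound holds even if the remaining jobs may be rescheduled when maintenance first becomes necessary. For a random set of orders and a guarantee in expectation, the answer is $(1+o(1))/\varepsilon$. A single order, computable in $O(n\log n)$ time, is within a factor $2$ at all levels, and no smaller factor is possible. With job weights, the best factor for a single order is an explicit constant $\rho^*\approx4.761$. Apart from the factor $2$, the upper bounds are existence results.

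## 1 Introduction

A machine wears as it works, and some jobs wear it more than others. Bock, Briskorn and Horbach [1] modelled this by a maintenance level that jobs consume and maintenance activities restore. A battery-powered device that recharges between jobs follows the same model [7].

The best job order depends on the initial state of the machine. On a machine in good condition, short jobs should go first. On an exhausted machine, the time needed to repair the wear of a job counts as much as its processing time. In between, one has to decide which jobs may use up the initial level, and this decision is NP-hard [8].

A job order may, however, have to be fixed before the machine is inspected, or from the reading of a coarse gauge. In this paper we determine the price of this missing information.

### 1.1 Problem definition

There are $n$ jobs $J_j=(p_j,\delta_j)$, with processing time $p_j\ge0$ and deterioration $\delta_j\ge0$. They are processed without preemption. The maintenance level starts at $\mathrm{ML}_0$ and must stay in $[0,\mathrm{ML}^{\max}]$, where $\mathrm{ML}^{\max}\ge\max_j\delta_j$. Processing $J_j$ lowers it by $\delta_j$. A maintenance activity (MA) raises it at unit speed, for a duration of our choice. We minimize the sum of the completion times $C_j$. This is the partial maintenance problem $(1\,|\,p\mathrm{MA}\,|\sum_jC_j)$.

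Once the order is fixed, it is best to maintain the machine only as much as the next job requires (Lemma 1). We always do so, and thus an order defines a schedule at every level. An order *serves* a level *with ratio* $\rho$ if this schedule costs at most $\rho$ times the optimum for that level.

A *$\rho$-portfolio* is a set of orders, chosen from the job data alone, such that every level is served with ratio $\rho$ by some member. A portfolio of size $k$ amounts to a scheduler who receives one of $k$ possible messages about $\mathrm{ML}_0$. A *random $\rho$-portfolio* of size $k$ is a distribution over sets of at most $k$ orders such that, at every level, the expected cost of the best member is at most $\rho$ times the optimum.

Our main lower bound allows a stronger scheduler. A *reactive policy* follows an order $\sigma$, without maintenance, until the deterioration of the next job exceeds the current level. That job is then *refused*, the level is disclosed, and all unprocessed jobs, including the refused one, may be reordered freely. Portfolios of reactive policies are defined as above. A fixed order is a special case.

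### 1.2 Prior work and our contribution

For a known level, Bock et al. [1] solved several special cases. Luo, Xu, Tong and Lin [8] proved NP-hardness and gave a $2$-approximation algorithm, which uses $\mathrm{ML}_0$ to split the jobs into two groups. Kumar et al. [7] obtained the ratio $2-2/(n+1)$, also for a known level.

The closest work on an unknown machine is that of Epstein et al. [3]. For the total weighted completion time, they showed that one order is within a factor $4$ of optimal under all speed changes and breakdowns, and that $4$ is tight. In their model a job has only one size, so for unit weights the shortest processing time first (SPT) order is always optimal. Here a job has two unrelated sizes, and the unweighted case is already non-trivial.

Small sets of solutions for a family of objectives have been studied as portfolios [5] and as approximation sets of parametric problems [6]. The general constructions use geometric grids, and their size grows with the instance. For our problem, a grid on the optimal value gives about $\varepsilon^{-1}\ln\Gamma$ orders, where $\Gamma$ is the ratio of the optima at the two extreme levels and can be arbitrarily large. We know of no earlier study of an unknown initial level.

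Our main result removes the dependence on the instance and determines the leading constant.

- For $0<\varepsilon\le1$, every instance has a $(1+\varepsilon)$-portfolio of fewer than $2/\varepsilon+\ln(1/\varepsilon)$ orders, each responsible for an interval of levels (Theorem 11).
- As $\varepsilon\to0$, some instances need $(2-o(1))/\varepsilon$ members, even if the members are reactive policies (Theorem 7).
- For random portfolios, both bounds become $(1+o(1))/\varepsilon$ (Theorems 7 and 11).

Thus the best worst-case ratio with $k$ orders is $1+(2+o(1))/k$. Randomization asymptotically halves the loss, while reacting to the first refusal does not change its leading term.

For one fixed order we find the exact ratios. The ratio is $2$ for unit weights (Theorem 9), so the guarantee and running time of [8] can be had without reading $\mathrm{ML}_0$. It is $\rho^*\approx4.761$ for arbitrary weights (Theorem 14).

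Section 2 contains the preliminaries. Section 3 proves the lower bound, Section 4 the matching upper bound, and Section 5 the weighted result. Section 6 concludes.

## 2 Preliminaries

For a job set $S$, write $p(S)$ and $\delta(S)$ for its total processing time and total deterioration. Let $D=\sum_j\delta_j$. We describe a level by its *deficit*
$$E=\max\{0,D-\mathrm{ML}_0\}\in[0,D].$$
Our upper bounds cover all $E\in[0,D]$. In our lower bounds $\mathrm{ML}^{\max}=D$, so all these deficits can occur.

Completing a set $S$ takes at least $\max\{0,\delta(S)-\mathrm{ML}_0\}$ units of maintenance. Maintaining only as much as the next job requires attains this bound for all prefixes of an order at once. This gives the following observation from [1].

**Lemma 1** ([1]). *For a fixed order, all completion times are minimized when the MA immediately before $J_j$ has duration*
$$y_j=\min\bigl\{\delta_j,\ \max\{0,\,E-\delta(\text{jobs after }J_j)\}\bigr\}.$$

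The $y_j$ sum to $E$, and $y_j>0$ forces $y_i=\delta_i$ for every later job $J_i$. The first job with $y_j>0$ is the *separation job*.

**Lemma 2** ([8, Lemma 2]). *In an optimal schedule, the jobs before the separation job are in non-decreasing order of $p_j$, and the jobs after it are in non-decreasing order of $p_j+\delta_j$.*

We count positions from the end: the *position* $x_j$ of $J_j$ is one plus the number of jobs after it. For an order $\pi$, let $A(\pi)=\sum_jp_jx_j$. Let $X_\pi(u)$ be the number of jobs in the shortest suffix of $\pi$ with total deterioration at least $u$. The total completion time is
$$\mathrm{cost}(\pi,E)=\sum_j(p_j+y_j)x_j=A(\pi)+\int_0^EX_\pi(u)\,du. \tag{1}$$
Let $\mathrm{OPT}(E)=\min_\pi\mathrm{cost}(\pi,E)$.

The two terms of (1) are easy to minimize separately. The SPT order attains $A^*=\min_\pi A(\pi)$. Let $X^*(u)$ be the smallest size of a job set with deterioration at least $u$, and put $B^*(E)=\int_0^EX^*(u)\,du$. The order by non-decreasing $\delta_j$ attains $X^*(u)$ for every $u$. The conflict between the two terms is measured by
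$$G(E)=\mathrm{OPT}(E)-A^*-B^*(E).$$

**Lemma 3.** *For every order $\pi$, the function $\mathrm{cost}(\pi,E)-A^*-B^*(E)$ is non-negative, continuous and non-decreasing in $E$. The same holds for $G$, and $G(0)=0$.*

*Proof.* The function equals $A(\pi)-A^*+\int_0^E(X_\pi(u)-X^*(u))\,du$, and the integrand is non-negative. The function $G$ is the minimum of these finitely many functions. At $E=0$ the SPT order gives the value $0$. ∎

## 3 A lower bound on the size of a portfolio

Let $\varepsilon$ be sufficiently small and $t=\lfloor\varepsilon^{-1/35}\rfloor$. Asymptotic notation in this section refers to $\varepsilon\to0$ and is uniform in all other quantities. Set
$$m=t^{27},\qquad R=t^9,\qquad\tau=t^{-5},\qquad d=1+\tau,\qquad\kappa=d/R.$$
The instance $I$ has five types of jobs.

| Type | Number of jobs | Processing time | Deterioration |
|---|---|---|---|
| 1 | $tm$ | $0$ | $d$ |
| 2 | $R$ | $\gamma$ | $d-\kappa$ |
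| 3 | $m$ | $\tau$ | $\tau$ |
| 4 | $t^2m$ | $2\tau$ | $0$ |
| 5 | $m$ | $1$ | $0$ |

Types 1 and 2 are the *wear jobs*, and the others are the *fillers*. There are $N=(t^2+2)m$ fillers, with total processing time $P=(1+\tau+2\tau t^2)m$. The remaining parameter $\gamma$ is defined by
$$\lambda=P/d,\qquad\gamma=\lambda\kappa/N.$$
Then $\lambda=(1+o(1))m$ and $0<\gamma<\kappa\le\tau/2$. Moreover,
$$\lambda\delta_j+Np_j=P\qquad\text{for every wear job }J_j. \tag{2}$$
We use only the deficits $E\in[m/t,\,tm]$.

A good schedule runs some wear jobs, then the fillers, and then wear jobs whose total deterioration is almost exactly $E$. Exchanging jobs of types 1 and 2 adjusts this total in steps of $\kappa$. Such exchanges, which trade deterioration for completion time at a fixed rate, also drive the reduction in [8]. Type 5 penalizes a total that is too large, and type 4 penalizes much more heavily a total that is too small. Type 3 hides the level from a reactive policy until the total has been decided.

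### 3.1 The cost of a schedule

Let $A_0$ be the total completion time of the fillers alone, in SPT order and without maintenance. Let $W(E)$ be the optimum for the wear jobs alone at deficit $E$. Define
$$\Phi(E)=A_0+W(E)+\lambda E+P.$$
Given an order and a deficit, let $Y$ be the sum of $y_j$ over the jobs of type 3. For a wear job $J_j$, let $s_j$ be the number of fillers after it.

**Lemma 4.** *For every order $\pi$ and $E\in[m/t,tm]$, there are numbers $\varphi_j$, one for each wear job, such that*
$$\mathrm{cost}(\pi,E)\ge\Phi(E)+\sum_j\varphi_j+\tfrac12t^2mY,$$
$$\varphi_j\ge\tfrac\tau2\min\{s_j,N-s_j\},\qquad\varphi_j\ge(\lambda-s_j)(\delta_j-y_j). \tag{3}$$

*Proof.* By (1), each job contributes its own $p_j+y_j$, and each pair of jobs contributes the value $p_j+y_j$ of its earlier member. We split these contributions into three groups.

*Wear jobs and their pairs.* The durations $y_j$ of the wear jobs are those given by Lemma 1 for the induced order at deficit $E-Y$. By (1), the slope of $W$ is at most the number of wear jobs. So this group contributes at least
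$$W(E-Y)\ge W(E)-(tm+R)Y.$$

*Fillers and their pairs.* Each filler contributes at least its processing time, and each pair at least the smaller of its two processing times. These amounts sum to $A_0$. A job $J_j$ of type 3 paired with a job of type 4 contributes at least $\min\{\tau+y_j,2\tau\}=\tau+y_j$. So this group contributes at least $A_0+t^2mY$.

*Mixed pairs.* Let $S_j$ be the set of fillers after the wear job $J_j$. The mixed pairs containing $J_j$ contribute
$$c_j=(p_j+y_j)s_j+P-p(S_j).$$
Put $\varphi_j=c_j-\lambda y_j-Np_j$. Since $NR\gamma=P$, this group contributes exactly $\lambda(E-Y)+P+\sum_j\varphi_j$.

Adding the three groups proves the first inequality, because $tm+R+\lambda\le t^2m/2$.

For fixed $S_j$, regard $\varphi_j$ as an affine function of $y_j\in[0,\delta_j]$. Its slope is $s_j-\lambda$. Using (2) for the second endpoint, its values at the endpoints are
$$\varphi_j(0)=\sum_{\text{fillers }J_i\notin S_j}(p_i-p_j)\ge\tfrac\tau2(N-s_j),$$
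$$\varphi_j(\delta_j)=\sum_{J_i\in S_j}(p_j+\delta_j-p_i)\ge\tfrac\tau2s_j.$$
Both parts of (3) follow. ∎

**Lemma 5.** *For $E\in[m/t,tm]$,*
$$\mathrm{OPT}(E)\le\Phi(E)+O(t^{18})\qquad\text{and}\qquad\mathrm{OPT}(E)\le(1+o(1))\frac{(m+E)^2}{2}.$$

*Proof.* Let $x=\lceil E/d\rceil$ and $i=\lfloor(xd-E)/\kappa\rfloor$. Then $0\le i<R\le x\le tm$. Process the jobs in the following order:

1. $tm-x+i$ jobs of type 1, then $R-i$ jobs of type 2;
2. the fillers in SPT order;
3. $i$ jobs of type 2, then $x-i$ jobs of type 1.

The last block has deterioration $xd-i\kappa\in[E,E+\kappa)$, so $y_j=0$ outside it. In the decomposition of Lemma 4, the filler group contributes exactly $A_0$. In the first block $\varphi_j=0$, and in the last block $\varphi_j=\lambda(\delta_j-y_j)$. Hence the mixed pairs contribute at most $\lambda E+P+\lambda\kappa$, where $\lambda\kappa=O(t^{18})$.

It remains to compare the induced order of the wear jobs with an order attaining $W(E)$. Any $h$ wear jobs have total deterioration between $(h-1)d$ and $hd$. So the separation job of the optimal order is at position $x$ or $x+1$. Type 2 has a larger $p_j$ and a smaller $p_j+\delta_j$ than type 1. By Lemma 2, all jobs of type 2 are therefore within $R$ positions of the separation job.

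In both orders, then, every position outside $[x-R,\,x+R+1]$ holds a job of type 1. A completion time depends only on the total processing time and total deterioration up to that job. Hence the completion times agree outside this window, and inside it each differs by at most $(2R+2)d$. So the wear group contributes at most $W(E)+(2R+2)^2d=W(E)+O(t^{18})$. This proves the first bound.

For the second bound, note that
$$A_0\le\frac{m(m+1)}2+2\tau N^2=(1+o(1))\frac{m^2}2,$$
$$W(E)\le R\gamma(tm+R)+\frac{d(x+1)(x+2)}2=(1+o(1))\frac{E^2}2,$$
and $\lambda E+P=(1+o(1))mE$. ∎

### 3.2 The levels served by one policy

Let $\nu$ be the measure on $[m/t,tm]$ with density $2m/(m+E)^2$. Its total mass is $2(t-1)/(t+1)=2-o(1)$.

**Lemma 6.** *Let $0\le\eta\le2\varepsilon$. The deficits that one reactive policy serves with ratio $1+\eta$ have $\nu$-measure at most $\eta+o(\varepsilon)$.*

*Proof.* Let $\sigma$ be the order that the policy follows until a refusal. Let $E_\sigma$ be the total deterioration of the wear jobs that come after the $\lfloor m/2\rfloor$-th job of type 3 in $\sigma$. We show that every served deficit is close to $E_\sigma$.

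Suppose that $E$ is served, and let $\pi$ be the order that the policy actually executes. Since $\varepsilon m^2=(1-o(1))t^{19}$, Lemmas 4 and 5 give
$$\sum_j\varphi_j+\tfrac12t^2mY\le\omega,\qquad\text{where }\ \omega=(\eta+o(\varepsilon))\frac{(m+E)^2}2=O(t^{21}). \tag{4}$$
All $\varphi_j$ are non-negative, so $Y=O(t^{-8})<\tau$. Hence every job before the last type 3 job of $\pi$ has $y_j=0$. Otherwise that last job alone would contribute $\tau$ to $Y$.

Let $J$ be the $\lfloor m/2\rfloor$-th job of type 3 in $\pi$. At least $m/2-1$ further jobs of type 3 are processed before any maintenance. So the level just after $J$ is at least $(m/2-1)\tau>d$, and it was no lower at any earlier time. As no deterioration exceeds $d$, no job has been refused up to this point. Thus $\pi$ and $\sigma$ agree up to and including $J$.

Call the wear jobs after $J$ *late*. Their total deterioration is $E_\sigma$, and all other wear jobs have $y_j=0$. Consequently
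$$E=Y+\sum_{\text{late}}y_j\le E_\sigma+\frac{2\omega}{t^2m}. \tag{5}$$

By (3) and (4), every wear job satisfies $\min\{s_j,N-s_j\}\le2\omega/\tau=O(t^{26})=o(m)$. A late job has $N-s_j\ge\lfloor m/2\rfloor$, so it has $s_j=o(m)$. The second part of (3) now gives
$$E_\sigma-E\le\sum_{\text{late}}(\delta_j-y_j)\le(1+o(1))\frac\omega m. \tag{6}$$

By (5) and (6), $|E-E_\sigma|=o(1)$. We may therefore replace $m+E$ by $m+E_\sigma$, both in $\omega$ and in the density of $\nu$, at the cost of a factor $1+o(1)$. The served deficits then lie in an interval of length
$$(\eta+o(\varepsilon))\frac{(m+E_\sigma)^2}{2m},$$
on which the density is at most $(1+o(1))\,2m/(m+E_\sigma)^2$. ∎

**Theorem 7.** *As $\varepsilon\to0$, every $(1+\varepsilon)$-portfolio of reactive policies for $I$ has size at least $(2-o(1))/\varepsilon$. Every random $(1+\varepsilon)$-portfolio of reactive policies for $I$ has size at least $(1-o(1))/\varepsilon$.*

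*Proof.* For the first claim, apply Lemma 6 with $\eta=\varepsilon$ and compare with the total mass of $\nu$.

For the second, draw $E$ from $\nu$ normalized to a probability measure, and fix any $k$ policies. For $0\le\eta\le2\varepsilon$, the best of them has ratio above $1+\eta$ with probability at least $1-k(\eta+o(\varepsilon))/2$. Integrating over $\eta$, its expected ratio is at least
$$1+2\varepsilon-(1+o(1))k\varepsilon^2.$$
The same bound holds after averaging over a random choice of the policies. It is at most $1+\varepsilon$ only if $k\ge(1-o(1))/\varepsilon$. ∎

## 4 A matching portfolio for $(1\,|\,p\mathrm{MA}\,|\sum_jC_j)$

We first merge two sorted lists. This is a non-preemptive form of the familiar device of running two schedules at complementary speeds; see, for example, [9].

Let $x_j^p$ be the position of $J_j$ in the SPT order, and $x_j^\delta$ its position in the order by non-decreasing deterioration. For $\theta>0$, give $J_j$ the key
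$$\min\bigl\{(1+1/\theta)\,x_j^p,\ (1+\theta)\,x_j^\delta\bigr\}.$$
The order $\mu_\theta$ processes the jobs by non-increasing key. It does not depend on the level.

**Lemma 8.** *For all $E$, $\ \mathrm{cost}(\mu_\theta,E)\le(1+1/\theta)A^*+(1+\theta)B^*(E)$.*

*Proof.* At most $c\theta/(1+\theta)+c/(1+\theta)=c$ jobs have key at most $c$. So the position of every job in $\mu_\theta$ is at most its key. This gives $A(\mu_\theta)\le(1+1/\theta)A^*$. It also puts the $X^*(u)$ jobs of largest deterioration at positions at most $(1+\theta)X^*(u)$, so $X_{\mu_\theta}(u)\le(1+\theta)X^*(u)$. Now apply (1). ∎

**Theorem 9.** *The order $\mu_1$ can be computed in $O(n\log n)$ time and serves all levels with ratio $2$. No smaller ratio can be guaranteed by a single order, even a random one.*

*Proof.* The upper bound follows from Lemmas 3 and 8, and the running time is that of sorting.

For the lower bound, take $h$ jobs $(1,0)$ and $h$ jobs $(0,h)$. Then $\mathrm{OPT}(0)=h(h+1)/2$ and $\mathrm{OPT}(D)=(1+o(1))h^3/2$ as $h\to\infty$. For every order $\pi$, the quantity $\mathrm{cost}(\pi,0)+\mathrm{cost}(\pi,D)/h$ is at least the sum of all positions, which is $h(2h+1)$. Hence the ratios at $E=0$ and $E=D$ sum to at least $4-o(1)$. The same holds for their expectations. ∎

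We turn to several orders. If $A^*=0$, the order by non-decreasing deterioration is optimal at every level. Otherwise, scale all data so that $A^*=1$. Fix $0<\varepsilon\le1$ and define
$$v(E)=\frac{2}{\varepsilon\,(1+G(E)/2)}.$$
By Lemma 3, $v$ is positive, continuous and non-increasing, with $v(0)=2/\varepsilon$. The next lemma shows that one order can serve about one unit of this scale.

**Lemma 10.** *(a) If $E\le E'$, an order that is optimal at $E'$ serves $E$ with ratio*
$$1+\varepsilon\,\bigl(v(E)-v(E')\bigr)\frac{v(E)}{v(E')}.$$

*(b) The order $\mu_\varepsilon$ serves every $E$ with $v(E)\le2$ with ratio $1+\varepsilon$.*

*(c) For every $c\ge2$, the deficits with $v(E)\le c$ can be served with ratio $1+\varepsilon$ by fewer than $c+\ln(c/2)$ orders, each responsible for an interval.*

*Proof.* (a) Lemma 8 gives $G(E)\le1/\theta+\theta B^*(E)$ for every $\theta>0$. Hence $B^*(E)\ge G(E)^2/4$, and
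$$\mathrm{OPT}(E)=1+G(E)+B^*(E)\ge\Bigl(1+\frac{G(E)}2\Bigr)^2=\frac4{\varepsilon^2v(E)^2}. \tag{7}$$
If $\pi$ is optimal at $E'$, Lemma 3 gives $\mathrm{cost}(\pi,E)-1-B^*(E)\le G(E')$. Therefore
$$\mathrm{cost}(\pi,E)-\mathrm{OPT}(E)\le G(E')-G(E)=\frac4\varepsilon\Bigl(\frac1{v(E')}-\frac1{v(E)}\Bigr).$$
Dividing by (7) proves (a).

(b) If $v(E)\le2$, then $1+G(E)\ge1/\varepsilon$. By Lemma 8,
$$\mathrm{cost}(\mu_\varepsilon,E)\le(1+\varepsilon)\bigl(1/\varepsilon+B^*(E)\bigr)\le(1+\varepsilon)\,\mathrm{OPT}(E).$$

(c) Put $v_0=c$ and $v_{i+1}=v_i^2/(v_i+1)$, so that $(v_i-v_{i+1})v_i/v_{i+1}=1$. The function $f(v)=v+\ln v$ drops by at least one in each step, since
$$f(v_i)-f(v_{i+1})=\frac{v_i}{v_i+1}+\ln\Bigl(1+\frac1{v_i}\Bigr)\ge1.$$
Let $s$ be the first index with $v_s\le2$. For each $i<s$, the deficits with $v_{i+1}\le v(E)\le v_i$ form a closed interval. If it is non-empty, take an order that is optimal at its right endpoint. By (a), this order serves the whole interval with ratio $1+\varepsilon$. By (b), $\mu_\varepsilon$ serves the deficits with $v(E)\le v_s$.

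We have used at most $s+1$ orders. If $s=0$, the claimed bound is clear. Otherwise $f(c)-(s-1)\ge f(v_{s-1})>f(2)$, which gives $s+1<c+\ln(c/2)$. ∎

**Theorem 11.** *For $0<\varepsilon\le1$, every instance of $(1\,|\,p\mathrm{MA}\,|\sum_jC_j)$ has a $(1+\varepsilon)$-portfolio of fewer than $2/\varepsilon+\ln(1/\varepsilon)$ orders, each responsible for an interval of levels. It also has a random $(1+\varepsilon)$-portfolio of $1/\varepsilon+O(\varepsilon^{-1/2})$ orders.*

*Proof.* The first claim is Lemma 10(c) with $c=2/\varepsilon$.

For the second, we may assume that $c=\varepsilon^{-1/2}\ge4$. Serve the deficits with $v(E)\le c$ by $O(c)$ orders, using Lemma 10(c). Next, cut the real line into closed cells of length $\ell=2(1-2/c)$, with a uniformly random shift. For each cell that meets the range of $v$, take an order that is optimal at the largest deficit whose $v$-value lies in the cell. This adds at most $2/(\varepsilon\ell)+2=1/\varepsilon+O(c)$ orders.

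Fix $E$ with $v(E)>c$. The distance $U$ from $v(E)$ to the lower end of its cell is uniform on $[0,\ell]$. By Lemma 10(a), the order chosen for this cell serves $E$ with ratio at most
$$1+\varepsilon U\frac{v(E)}{v(E)-2}\le1+\frac{\varepsilon U}{1-2/c}.$$
The expectation of the right-hand side is $1+\varepsilon$. ∎

## 5 A single order for $(1\,|\,p\mathrm{MA}\,|\sum_jw_jC_j)$

Now each job has a weight $w_j>0$. In the definitions of $x_j$, $X_\pi$ and $X^*$, replace numbers of jobs by total weights. In particular, $x_j$ is the weight of $J_j$ and all later jobs. Equation (1) and the bound $\mathrm{OPT}(E)\ge A^*+B^*(E)$ remain valid. However, there may be no order that attains $X^*(u)$ for all $u$.

For $r>1$, let $q(r)=r^2/(r-1)$, and let $\rho(r)$ be the root larger than $q(r)$ of
$$(\rho-1)\bigl(\rho-q(r)\bigr)=\frac r{\ln r}. \tag{8}$$
Put $\rho^*=\min_{r>1}\rho(r)$. Numerically $\rho^*\approx4.761$, attained near $r=2.075$.

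### 5.1 Proof of the upper bound

We use the geometric sequence of knapsack sets of Epstein et al. [3], with a random shift as in online bidding [2]. Between these sets we insert pieces of an order that attains $A^*$.

**Lemma 12.** *For every $r>1$, every weighted instance has an order that serves all levels with ratio $\rho(r)$.*

*Proof.* Write $\rho=\rho(r)$ and $\theta=\rho-q(r)$. Let $x_j^*$ be the value of $x_j$ in an order attaining $A^*$. Choose $s$ uniformly from $[0,1)$, and put $b_i=r^{i+s}$ for $i\in\mathbb Z$.

Let $K_i$ be a set of maximum deterioration among the sets of weight at most $b_i$. Let $M_i=\{J_j:x_j^*\le\theta b_i\}$. The sets $M_i$ are nested, and $M_i$ has weight at most $\theta b_i$. Both $K_i$ and $M_i$ are empty when $i$ is small enough.

Build $\pi$ from the end by placing $\ldots,K_i,M_i,K_{i+1},M_{i+1},\ldots$ in turn, skipping jobs already placed. Within $M_i$, place the jobs by increasing $x_j^*$.

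If $b_i<X^*(u)\le b_{i+1}$, then $\delta(K_{i+1})\ge u$. So for every $s$,
$$X_\pi(u)\le\sum_{l\le i+1}b_l+\theta b_i=\rho b_i\le\rho X^*(u).$$

If $\theta b_{i-1}<x_j^*\le\theta b_i$, then $x_j\le x_j^*+\sum_{l\le i}b_l=x_j^*+b_ir/(r-1)$. The ratio $\theta b_i/x_j^*$ is distributed as $r^U$ with $U$ uniform on $[0,1)$, so its mean is $(r-1)/\ln r$. By (8),
$$\mathbb E[x_j]\le\Bigl(1+\frac r{\theta\ln r}\Bigr)x_j^*=\rho x_j^*.$$
Hence some $s$ gives $A(\pi)\le\rho A^*$. For this $s$, the lemma follows from (1). ∎

### 5.2 Proof of the lower bound

As in [3], rapidly growing job sizes turn an order into a bidding sequence. We add jobs whose processing times matter at every scale of the bids. An averaging argument, in the spirit of Gal's results on geometric search strategies [4], then yields (8).

**Lemma 13.** *If every weighted instance has an order that serves all levels with ratio $\rho$, then $\rho\ge\rho^*$.*

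*Proof.* For $i=1,\ldots,n$, take

- a wear job with weight $i$, processing time $0$ and deterioration $K^i$;
- a filler with weight $1$, processing time $1/(i(i+1))$ and deterioration $0$.

For fixed $n$ there are finitely many orders, so one order $\pi$ has ratio $\rho$ for arbitrarily large $K$. Take $E=K^i$, divide the costs by $K^i$, and let $K\to\infty$. Comparing with an order that ends in wear job $i$, we find that the last wear job of $\pi$ with index at least $i$ has $x_j\le\rho i$.

Scan $\pi$ from the end, and record the index of each wear job that exceeds all wear job indices seen before. This gives $b_1<\cdots<b_k=n$. Put $b_0=0$. For $0\le i<k$, let $z_i-1$ be the number of fillers after wear job $b_{i+1}$. The preceding bound, applied to the index $b_i+1$, gives
$$z_i-1+b_1+\cdots+b_{i+1}\le\rho(b_i+1). \tag{9}$$

Next take $E=0$, where the optimum is $A^*=\sum_{i=1}^n1/(i+1)\le\ln(n+1)$. In $\pi$, the completion times of the fillers sum to at least $A^*$. The fillers before wear job $b_{i+1}$ have total processing time at least $1/z_i-1/(n+1)$. Also $b_1+\cdots+b_k\le\rho n$ by (9). Hence
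$$\sum_{i=0}^{k-1}\frac{b_{i+1}}{z_i}\le(\rho-1)\ln(n+1)+\rho. \tag{10}$$

By (9), $b_1\le\rho$ and $b_{i+1}\le2\rho b_i$ for $i\ge1$. So $k\to\infty$ as $n\to\infty$, and along a subsequence $n^{1/k}$ converges to some $r\in[1,2\rho]$. All limits below are along this subsequence. Let $\alpha$ and $\beta$ be the averages of $z_i/b_i$ and of $b_{i+1}/z_i$ over $1\le i<k$.

Fix an integer $h\ge-1$, and consider the ratios $b_{i-h}/b_i$ for $\max\{1,h+1\}\le i<k$. Their product telescopes. It is at least $n^{-h}$ if $h\ge0$, and at least $n/\rho$ if $h=-1$. By the AM–GM inequality, their average is at least $r^{-h}-o(1)$.

Now divide (9) by $b_i$ and average over $1\le i<k$. The average of $1/b_i$ tends to zero, since $b_i\ge i$. Keeping finitely many values of $h$, and then letting their number grow, we obtain
$$\limsup\alpha+\sum_{h\ge-1}r^{-h}\le\rho.$$
Thus $r>1$ and $0\le\limsup\alpha\le\rho-q(r)$. By (10), $\limsup\beta\le(\rho-1)\ln r$. Finally, the AM–GM inequality gives $\alpha\beta\ge(n/b_1)^{1/(k-1)}$, which tends to $r$. Therefore
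$$\bigl(\rho-q(r)\bigr)(\rho-1)\ln r\ge r.$$
Together with $\rho\ge q(r)$, this gives $\rho\ge\rho(r)\ge\rho^*$. ∎

Lemmas 12 and 13 give the following theorem.

**Theorem 14.** *For $(1\,|\,p\mathrm{MA}\,|\sum_jw_jC_j)$, the smallest ratio with which one deterministic fixed order can always serve all levels is exactly $\rho^*\approx4.761$.*

## 6 Concluding remarks

For partial maintenance and total completion time, a gauge with $k$ readings, calibrated to the job set, loses a factor $1+(2+o(1))/k$ in the worst case. No other $k$-valued message about the level is asymptotically better, even if the scheduler reacts to the first refusal.

These bounds concern information. Theorem 11 uses optimal orders at selected levels and Lemma 12 uses optimal knapsack sets, so we claim polynomial running time only in Theorem 9.

We have not determined the exact ratio for any fixed $k\ge2$, or the ratio of a single reactive policy. The full maintenance case is also open. There the cost can jump as the level changes, and both equation (1) and Lemma 3 would need replacements.
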